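\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rk}{\mathsf{Rk}}
\newcommand{\Lrec}{L_{\rm rec}}
\newcommand{\Ldec}{L_{\rm dec}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\wt}{wt}

\title{Quantum List Recovery and Decoding from One Rank Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
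Jeronimo and Ma determined the list sizes of balanced folded quantum
Reed--Solomon (FQRS) codes and balanced random CSS codes near the quantum
Singleton bound. At fixed rate $R\in(0,1)$ and radius $(1-R)/2-\gamma$, with
$R_1=(1+R)/2$ and input lists of size $\ell\ge2$,
\[
 L^\star_{\rm QLR}=\ell^{\Theta(R_1/\gamma)},\qquad
 L^\star_{\rm QLD}=\Theta\Big(\frac{1-R}{\gamma}\Big)
 \qquad(\gamma\downarrow0),
\]
and the best decoding radius for a fixed list size $L$ tends to
$\frac{L}{L+1}\frac{1-R}{2}$. These statements require a large block length,
together with a large folding parameter for FQRS codes or a large field for
random codes, where they hold with high probability.

We give a short, self-contained proof, for both the standard and the average
radius. The upper bounds come from one rank inequality for the normalizer,
which both families satisfy for elementary reasons. The step from rank to
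entropy compares the maximizers of a supermodular function and needs no
induction. The lower bounds come from shortening. Every bound is at least as
strong as the original, and the field size that suffices for list recovery of
random CSS codes falls to $\ell^{O(1/\gamma^2)}$.
\end{abstract}

\section{Introduction}

A syndrome does not identify the error once the noise exceeds half the distance
of a stabilizer code, but it may still leave only a few logically distinct
possibilities. Bergamaschi, Golowich, and Gunn~\cite{BGG24} used this to build
approximate quantum codes of rate $R$ with decoding radius close to $(1-R)/2$.
Their tools were quantum list decoding (QLD) and quantum list recovery (QLR).
This paper concerns the size of the lists. We first recall the classical
picture for a code of rate $R_{\rm c}$.

\medskip\noindent\textbf{List decoding.}
The generalized Singleton bound of Shangguan and Tamo~\cite{ST20}
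asymptotically limits the radius for list size $L$ to
$\frac{L}{L+1}(1-R_{\rm c})$. Chen and Zhang~\cite{CZ25} showed that folded
Reed--Solomon codes approach it. The property they use is the subspace-design
bound of Guruswami and Kopparty~\cite{GK16}.

\medskip\noindent\textbf{List recovery.}
At radius $1-R_{\rm c}-\eps$, long linear codes need lists of size
$\ell^{\Omega(R_{\rm c}/\eps)}$~\cite{CZ25,LS25}. Brakensiek, Chen, Dhar, and
Zhang~\cite{BCDZ26a} matched this exponent, at constant rate, for folded
Reed--Solomon and random linear codes. They apply a discrete entropic
Brascamp--Lieb inequality~\cite{CCE09,CDKSY15}, which they reprove by a double
induction through critical subspaces. A recent short proof
\cite[Lemma~4.3]{Jer26} also splits at a critical subspace.

\subsection{The quantum theorem and its known proof}

A CSS code brings two further difficulties. Bounding its $X$- and $Z$-sectors
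separately squares the list size, and a large classical list may collapse
modulo the stabilizer. Jeronimo and Ma~\cite{JM26} overcame both for FQRS and
random CSS codes.

Their upper bounds use two Brascamp--Lieb inequalities from~\cite{BCDZ26a}, one
for entropy and one for ``remainder'', and a pairing lemma that joins the
sectors for each. They also use the Guruswami--Wang theorem~\cite{GW13} for
FQRS codes and a transfer theorem from subspace designs~\cite{BCDZ26b} for
random codes. Their list-recovery lower bounds treat the two families by
different methods. In related work, Jeronimo, Ma, and
Shagrithaya~\cite{JMS26} develop a general threshold theory for local
properties of random CSS codes, including a joint-sector formulation and CSS
subspace designs.

\subsection{Our contributions}

We reprove the main result of~\cite{JM26} without these tools. Throughout,
$R\in(0,1)$, $0<\gamma<(1-R)/2$ and an integer $\ell\ge2$ are fixed, and
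\[
 R_1=\frac{1+R}{2},\quad \rho=1-R_1-\gamma,\quad
 \Lrec=\Big\lfloor\Big(\frac{\ell}{R_1+\gamma}\Big)^{2+2R_1/\gamma}\Big\rfloor,
 \quad \Ldec=\Big\lceil\frac{1-R}{\gamma}\Big\rceil .
\]
Let $L^\star_{\rm QLR}$ and $L^\star_{\rm QLD}$ be the least valid list sizes
at radius $\rho$. Let $\rho_L^\star$ be the supremum of the valid QLD radii for
list size $L$.

\begin{theorem}\label{thm:main}
Let $Q$ be a balanced FQRS code with folding parameter $s$, or a balanced
random CSS code over $\F_q$, of rate $R$ and length $n$. Suppose that
$R_1n\in\N$ and that $n$ is large in terms of the fixed parameters. The
following hold for both the standard and the average radius, always for FQRS
codes and with probability $1-o_n(1)$ for random codes.
\begin{enumerate}
\item[(a)] $\ell^{\lceil R_1/\gamma\rceil}\le L^\star_{\rm QLR}\le\Lrec$,
provided that $s\ge\Lrec(1+2R_1/\gamma)$, respectively
$q\ge(\Lrec+1)^{16/\gamma}$. For FQRS codes and the standard radius,
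$s\ge4\ell/\gamma^2$ suffices.
\item[(b)] $\big\lceil\frac{1-R}{2\gamma}\big\rceil-1\le L^\star_{\rm QLD}\le\Ldec$,
provided that $s\ge(\Ldec-1)(1+2R_1/\gamma)$, respectively
$q\ge(\Ldec+1)^{16/\gamma}$.
\item[(c)] For fixed $L\ge1$ and $0<\eps<1-R_1$,
\[
 \frac{L}{L+1}\Big(\frac{1-R}{2}-\eps\Big)\le\rho^\star_L
 \le\frac{L}{L+1}\cdot\frac{1-R}{2}+O_L(1/n),
\]
provided that $s\ge(L-1)(1+R_1/\eps)$, respectively $q\ge(L+1)^{8/\eps}$.
\end{enumerate}
\end{theorem}

Since $1/2<R_1+\gamma<1$, part (a) gives
$R_1/\gamma\le\log_\ell L^\star_{\rm QLR}\le8R_1/\gamma$.
Sections~\ref{sec:fqrs} and~\ref{sec:random} prove finite-length statements
that imply Theorems 5.2--5.4 and 6.6--6.8 and Corollaries 5.5 and 6.9
of~\cite{JM26}. Table~\ref{tab} shows where the parameters improve. We do not
reprove two side results of that paper, the pairing lemma for arbitrary
families of words and the balance barrier, as neither is needed.

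\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
 & \cite{JM26} & This paper\\
\midrule
QLR list size & $\big(\frac{\ell}{R_1+\gamma/2}\big)^{3+2R_1/\gamma}$
 & $\big(\frac{\ell}{R_1+\gamma}\big)^{2+2R_1/\gamma}$\\
FQRS folding, standard-radius QLR & $16\ell/\gamma^2$ & $4\ell/\gamma^2$\\
FQRS folding, average-radius QLR & $L(1+3R_1/\gamma)$ & $L(1+2R_1/\gamma)$\\
Random CSS field size, QLR & $(L+1)^{24(L+1)/\gamma}$ & $(L+1)^{16/\gamma}$\\
Random CSS field size, QLD & $(L+1)^{8(L+1)/\eps}$ & $(L+1)^{8/\eps}$\\
Random CSS lower bound, QLR & $\ell^{\lfloor R_1/\gamma\rfloor}$
 & $\ell^{\lceil R_1/\gamma\rceil}$\\
\bottomrule
\end{tabular}
\caption{Parameters that change. In each entry, $L$ is the list size being proved.}
\label{tab}
\end{table}

\subsection{Technical overview}

\begin{enumerate}
\item \textbf{Join the sectors at the level of dimensions.}
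We regard the normalizer $C_1\oplus C_2$ as one linear code. Each of its
subspaces splits into an image in $C_1$ and a kernel in $C_2$, and the
dimensions add. This is ordinary rank--nullity, and it takes the place of the
pairing lemma.

\item \textbf{Obtain entropy from rank by one integral.}
The entropy of a random word given its coset modulo $U$ is supermodular in $U$.
Subtract $\lambda\dim U$ and maximize over $U$. We apply the rank inequality to
the maximizer and integrate over $\lambda$. The nesting of maximizers is a
familiar device in lattice optimization~\cite{Top78} and in the theory of
Harder--Narasimhan filtrations (see~\cite[\S1.3]{BdS21}). We have not seen it
used for this inequality.

\item \textbf{Test only differences of candidates.}
The integral uses the rank inequality only on sets of differences of list
elements. Scalar codes are not useful subspace designs, but random ones satisfy
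this weaker condition by a union bound. No transfer theorem is needed.

\item \textbf{Shorten before constructing a bad list.}
If no nonzero stabilizer vanishes on a set of registers, then the codewords
that do vanish there are logically distinct. This gives both lower bounds for
both families.
\end{enumerate}

Several classical steps are due to others, and we credit each where it occurs.
We prove them in full. The only facts assumed are linear algebra, basic
properties of entropy, and the standard facts in Section~\ref{sec:prelim}.

\paragraph{Roadmap.}
Section~\ref{sec:upper} derives list bounds from the rank inequality, and
Section~\ref{sec:lower} constructs bad lists. Sections~\ref{sec:fqrs}
and~\ref{sec:random} treat the two families. Section~\ref{sec:match} deduces
Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

Vector spaces are over $\F_q$. For a set $F$ of words of length $n$, write
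\[
 \rk F=\dim\spn F,\qquad F[i]=\{c\in F:c_i=0\}.
\]
The affine dimension of a nonempty set $A$ is $\rk(A-A)$.

\subsection{CSS codes and quantum list problems}

A balanced CSS code $Q$ of rate $R$ is given by linear codes
$C_1,C_2\le(\F_q^s)^n$ of dimension $k_1=R_1sn$ with $C_2^\perp\le C_1$. Up to
phase, a Pauli error is a word $(x,z)\in\Sigma^n$, where
$\Sigma=\F_q^s\oplus\F_q^s$. Put
\[
 \cN=C_1\oplus C_2,\qquad \cS=C_2^\perp\oplus C_1^\perp .
\]
Two errors have the same syndrome exactly when they are congruent modulo $\cN$.
They are stabilizer-equivalent exactly when they are congruent modulo $\cS$
(see~\cite{BGG24}). Call $A\subseteq\Sigma^n$ a \emph{candidate list} if it lies
in one coset of $\cN$ and its words are pairwise incongruent modulo $\cS$. For
sets $\cE_1,\dots,\cE_n\subseteq\Sigma$, let
$\dis(c,\cE)=|\{i:c_i\notin\cE_i\}|$.

\begin{definition}[\cite{BGG24,JM26}]
The code $Q$ is \emph{$(\delta,\ell,L)$-QLR} if, whenever all $|\cE_i|\le\ell$,
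every candidate list of size $L+1$ contains a word with $\dis(c,\cE)>\delta n$.
It is \emph{average-radius} $(\delta,\ell,L)$-QLR if the mean of $\dis(c,\cE)$
over every such list exceeds $\delta n$. The two versions of
\emph{$(\delta,L)$-QLD} are defined in the same way, with the Hamming weight
$\wt(c)$ in place of $\dis(c,\cE)$.
\end{definition}

Each property persists when $L$ increases or $\delta$ decreases. The
average-radius version implies the standard one, so a counterexample to the
standard version refutes both.

\subsection{Balanced FQRS and random CSS codes}

Let $sn<q$ and let $\alpha$ generate $\F_q^\times$. Evaluate polynomials at
$1,\alpha,\dots,\alpha^{sn-1}$, and group each $s$ consecutive values into a
register. In the \emph{balanced FQRS code}, $C_1$ comes from the polynomials of
degree less than $k_1$, and $C_2^\perp$ from those of degree less than
$sn-k_1$. By Reed--Solomon duality~\cite[Ch.~10]{MS77}, $C_2$ is obtained from
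$C_1$ by multiplying each scalar coordinate by a fixed nonzero constant.

In the \emph{balanced random CSS code}, $s=1$. Choose a uniformly random
sequence of $R_1n$ independent vectors in $\F_q^n$. They span $C_1$, and the
first $(1-R_1)n$ of them span $C_2^\perp$. By symmetry, each of $C_1$,
$C_2^\perp$ and $C_2$ is uniform among the subspaces of its dimension.

\section{A rank inequality for achievability}\label{sec:upper}

\begin{definition}
Let $\tau\ge0$. A nonempty set $A\subseteq\Sigma^n$ \emph{satisfies
$\Rk(\tau)$} if
\[
 \sum_{i=1}^n\rk F[i]\le\tau n\,\rk F\qquad\text{for every }F\subseteq A-A .
\]
\end{definition}

The condition passes to subsets of $A$ and to larger values of $\tau$. The next
lemma has the conclusion of the entropic Brascamp--Lieb inequality used
in~\cite{BCDZ26a}, under this weaker hypothesis.

\begin{lemma}[From rank to entropy]\label{lem:entropy}
If $A$ satisfies $\Rk(\tau)$, then every random word $Y\in A$ satisfies
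$\sum_iH(Y_i)\ge(1-\tau)nH(Y)$.
\end{lemma}

\begin{proof}
Write $\Omega=\Sigma^n$. For $U\le\Omega$, let $Y_U$ be the random coset $Y+U$,
and put $f(U)=H(Y)-H(Y_U)$. Then $f$ is nondecreasing, and
\[
 f(0)=0,\qquad f(\Omega)=H(Y),\qquad f(\Omega[i])=H(Y)-H(Y_i).
\]
The cosets $Y_K$ and $Y_U$ together determine $Y_{K\cap U}$, and each
determines $Y_{K+U}$. Submodularity of entropy therefore gives
$H(Y_{K\cap U})+H(Y_{K+U})\le H(Y_K)+H(Y_U)$. So for every $\lambda\ge0$, the
function $f_\lambda(U)=f(U)-\lambda\dim U$ satisfies
\begin{equation}\label{eq:super}
 f_\lambda(K\cap U)+f_\lambda(K+U)\ge f_\lambda(K)+f_\lambda(U).
\end{equation}

For $V\le\Omega$, let $M_\lambda(V)$ maximize $f_\lambda$ over the subspaces of
$V$, and have least dimension among the maximizers. The maximum value is a
continuous, piecewise linear function of $\lambda$. It equals $f(V)$ at
$\lambda=0$, vanishes for $\lambda\ge H(Y)$, and has slope
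$-\dim M_\lambda(V)$ away from its finitely many corners. Hence
\begin{equation}\label{eq:integral}
 f(V)=\int_0^\infty\dim M_\lambda(V)\,d\lambda .
\end{equation}

Fix $\lambda$, and put $U=M_\lambda(\Omega)$ and $K_i=M_\lambda(\Omega[i])$. We
use the minimality of $K_i$ twice. First, $f_\lambda(K_i+U)\le f_\lambda(U)$,
so \eqref{eq:super} gives $f_\lambda(K_i\cap U)\ge f_\lambda(K_i)$. Thus
$K_i\le U$. Second, replacing $K_i$ by the span of $K_i\cap(A-A)$ does not
change which words of $A$ are congruent, so it does not change $f$. Thus $K_i$
equals that span. With $F=U\cap(A-A)$, these two facts give $K_i\le\spn F[i]$,
and so
\[
 \sum_i\dim K_i\le\sum_i\rk F[i]\le\tau n\,\rk F\le\tau n\dim U .
\]
Integrating over $\lambda$ and using \eqref{eq:integral}, we get
$\sum_i\big(H(Y)-H(Y_i)\big)\le\tau nH(Y)$.
\end{proof}

Part (i) below is the entropy count of~\cite{BCDZ26a}. Part (ii) is the
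partition argument of Chen and Zhang~\cite{CZ25}, written as a direct
induction.

\begin{theorem}[List bounds]\label{thm:lists}
Let $A$ satisfy $\Rk(\tau)$.
\begin{enumerate}
\item[(i)] Let $\tau<a\le1$ and let all $|\cE_i|\le\ell$. If the mean of
$\dis(c,\cE)$ over $A$ is at most $(1-a)n$, then
$|A|\le(\ell/a)^{a/(a-\tau)}$.
\item[(ii)] $\sum_{c\in A}\wt(c)\ge(1-\tau)n(|A|-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Y$ be uniform on $A$, let $p_{i,y}=\Pr[Y_i=y]$, and put
$\bar a=\frac1n\sum_i\Pr[Y_i\in\cE_i]\ge a$. In the sum
$\sum_iH(Y_i)=\sum_{i,y}p_{i,y}\log(1/p_{i,y})$, at most $\ell n$ terms have
$y\in\cE_i$, and their total mass is $\bar an$. By Jensen's inequality they
contribute at most $\bar an\log(\ell/\bar a)$. The other terms contribute at
most $(1-\bar a)n\log|A|$, because every nonzero $p_{i,y}$ is at least $1/|A|$.
Lemma~\ref{lem:entropy} now gives
\[
 \log|A|\le\frac{\bar a}{\bar a-\tau}\,\log\frac{\ell}{\bar a}.
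\]
Both factors are nonnegative and nonincreasing on $(\tau,1]$, so we may replace
$\bar a$ by $a$.

(ii) Let $z_i(A)=\max\{|A[i]|-1,0\}$. We show by induction on $|A|$ that
\begin{equation}\label{eq:zeros}
 \sum_iz_i(A)\le\tau n(|A|-1).
\end{equation}
This suffices, since
$\sum_c\wt(c)=n|A|-\sum_i|A[i]|\ge n(|A|-1)-\sum_iz_i(A)$.

The case $|A|=1$ is clear. Otherwise put $F=A-A$ and $d=\rk F\ge1$, and choose
affinely independent $c^0,\dots,c^d\in A$. Place a word of $A$ in $A_j$ if $j$
is least such that it lies in the affine hull of $c^0,\dots,c^j$. This
partitions $A$ into $d+1$ nonempty parts. Words taken from distinct parts are
affinely independent, so $A[i]$ meets at most $1+\rk F[i]$ parts. Hence
$z_i(A)\le\rk F[i]+\sum_jz_i(A_j)$. Summing over $i$ and applying $\Rk(\tau)$
and the induction hypothesis gives
\[
 \sum_iz_i(A)\le\tau n\Big(d+\sum_{j=0}^d(|A_j|-1)\Big)=\tau n(|A|-1).
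 \qedhere
\]
\end{proof}

We use (i) with $a=R_1+\gamma$ and $\tau=R_1+\gamma/2$. It then says that
$|A|\le\Lrec$.

\section{Converses by shortening}\label{sec:lower}

In this section $Q$ is any balanced CSS code with $R_1n\in\N$, and
$W=C_2^\perp$. As in~\cite{JM26}, one sector is enough. If a set of words
$x\in C_1$ is pairwise incongruent modulo $W$, then for any fixed $g$ the
errors $(x-g,0)$ form a candidate list.

Call $T\subseteq[n]$ \emph{separating} if no nonzero word of $W$ vanishes on
$T$. For such a set, the subcode $C^T=\{x\in C_1:x|_T=0\}$ satisfies
\begin{equation}\label{eq:short}
 \dim C^T\ge s(R_1n-|T|),\qquad C^T\cap W=0 .
\end{equation}

The first lemma is the patching argument of~\cite{ST20,JM26}, applied to $C^T$.
For $L\ge1$, put
\[
 h=\lceil\log_{q^s}(L+1)\rceil,\qquad
 \rho_L=\frac1n\Big\lceil\frac{L}{L+1}\big((1-R_1)n+h\big)\Big\rceil .
\]

\begin{lemma}[Decoding converse]\label{lem:qld-lower}
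If some set of $R_1n-h$ registers is separating, then $Q$ is not
$(\rho_L,L)$-QLD.
\end{lemma}

\begin{proof}
Let $T$ be such a set. By \eqref{eq:short}, $C^T$ contains words
$x_0,\dots,x_L$ that are pairwise incongruent modulo $W$. Divide the
$m=(1-R_1)n+h$ registers outside $T$ into parts $J_0,\dots,J_L$, each of size at
least $\lfloor m/(L+1)\rfloor$. Let $g$ vanish on $T$ and equal $x_j$ on $J_j$.
Each error $(x_j-g,0)$ has weight at most
$m-\lfloor m/(L+1)\rfloor=\rho_Ln$.
\end{proof}

The second lemma builds a product list as in~\cite{CZ25,LS25,JM26}, choosing the
generators by a dimension count. Put
\[
 b=\lceil R_1/\gamma\rceil,\qquad
 \theta=\max\Big\{1-R_1,\ \frac{b-1}{b}(R_1+\gamma)\Big\},\qquad
 t=\lfloor R_1n-b/s\rfloor .
\]
We have $\theta<R_1$, because $R_1>1/2$ and $(b-1)\gamma<R_1$. We assume that
\begin{equation}\label{eq:n}
 n\ge\frac{b-1+b/s}{R_1-\theta},\qquad\text{that is,}\qquad
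 \theta n+b-1\le R_1n-b/s .
\end{equation}
This is one of the two length conditions in \cite[Theorem~5.4]{JM26}. It implies
$t\ge(1-R_1)n$.

\begin{lemma}[Recovery converse]\label{lem:qlr-lower}
Assume \eqref{eq:n} and $\ell\le q$. There are sets $T_1,\dots,T_b$ of $t$
registers, chosen independently of the code, such that if all of them are
separating, then $Q$ is not $(\rho,\ell,\ell^b-1)$-QLR.
\end{lemma}

\begin{proof}
Let $a=R_1+\gamma=1-\rho$. Take a set $G$ of $\lceil an\rceil$ registers, and
divide it into parts $G_1,\dots,G_b$ of size at most $\lceil an/b\rceil$. Then
$|G\setminus G_j|\le\theta n+b-1$, so by \eqref{eq:n} we can extend
$G\setminus G_j$ to a set $T_j$ of size $t$.

Suppose that every $T_j$ is separating. By \eqref{eq:short}, the image of each
$C^{T_j}$ in $C_1/W$ has dimension at least $b$. We can therefore choose
$u_j\in C^{T_j}$, one at a time, so that $u_1,\dots,u_b$ are linearly
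independent modulo $W$. Fix $\Lambda\subseteq\F_q$ of size $\ell$. The $\ell^b$
errors $(\sum_j\mu_ju_j,0)$, with $\mu_j\in\Lambda$, form a candidate list. At a
register $i\in G_j$, every generator other than $u_j$ vanishes, so these errors
take at most $\ell$ values there. Let $\cE_i$ be the set of those values, and
let $\cE_i=\{0\}$ for $i\notin G$. Every error in the list has
$\dis\le n-|G|\le\rho n$.
\end{proof}

\section{Folded quantum Reed--Solomon codes}\label{sec:fqrs}

Let $Q$ be the balanced FQRS code. For $1\le D\le s$, put
$\tau_D=\frac{k_1-1}{n(s-D+1)}$. This is nondecreasing in $D$. Since
$k_1=R_1sn$, for integers $D\ge1$ and $\eps>0$ we have
\begin{equation}\label{eq:tau}
 s\ge(D-1)(1+R_1/\eps)\quad\Longrightarrow\quad
 D\le s\ \text{ and }\ \tau_D\le R_1+\eps .
\end{equation}

\subsection{Achievability: the Wronskian}

\begin{lemma}\label{lem:frs}
Let $1\le D\le s$. Every subset of a coset of $\cN$ with affine dimension at
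most $D$ satisfies $\Rk(\tau_D)$.
\end{lemma}

\begin{proof}
Since $\spn F[i]\le(\spn F)[i]$, it is enough to show that every $U\le\cN$ of
dimension at most $D$ satisfies
\begin{equation}\label{eq:design}
 \sum_i\dim U[i]\le\tau_Dn\dim U .
\end{equation}

\emph{One sector} (Guruswami and Kopparty~\cite{GK16}). We first prove
\eqref{eq:design} for $U\le C_1$ of dimension $d$, where $1\le d\le D$. View $U$
as a space of polynomials with basis $p_1,\dots,p_d$, and let
\[
 \Phi(x)=\det\big[p_j(\alpha^rx)\big]_{0\le r<d,\ 1\le j\le d}.
\]
A change of basis multiplies $\Phi$ by a nonzero constant. If the $p_j$ are
monic of distinct degrees $e_j<k_1<q$, then the coefficient of $x^{\sum e_j}$ is
the Vandermonde determinant of the distinct elements $\alpha^{e_j}$. So $\Phi$
is nonzero and has degree at most $d(k_1-1)$. If instead the basis extends a
basis of $U[i]$, then $\dim U[i]$ columns vanish at each point
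$x=\alpha^{s(i-1)+u}$ with $0\le u\le s-d$. Counting roots with multiplicity
gives
\[
 (s-d+1)\sum_i\dim U[i]\le d(k_1-1),
\]
which implies \eqref{eq:design}. The same holds for $U\le C_2$, because nonzero
multipliers do not change where a word vanishes.

\emph{Both sectors.} For $U\le\cN$, let $U_X\le C_1$ be its projection to the
first sector, and let $U_Z=\{z:(0,z)\in U\}\le C_2$. Rank--nullity for this
projection, applied to $U$ and to $U[i]$, gives
\[
 \dim U=\dim U_X+\dim U_Z,\qquad \dim U[i]\le\dim U_X[i]+\dim U_Z[i].
\]
Now add the inequalities \eqref{eq:design} for $U_X$ and $U_Z$.
\end{proof}

\begin{theorem}[FQRS achievability]\label{thm:fqrs-upper}\leavevmode
\begin{enumerate}
\item[(i)] For $1\le L\le s$, the code $Q$ is average-radius $(\delta,L)$-QLD
for every $\delta<\frac{L}{L+1}(1-\tau_L)$.
\item[(ii)] If $s\ge\Lrec(1+2R_1/\gamma)$, then $Q$ is average-radius
$(\rho,\ell,\Lrec)$-QLR.
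\item[(iii)] If $s\ge4\ell/\gamma^2$, then $Q$ is $(\rho,\ell,\Lrec)$-QLR.
\end{enumerate}
\end{theorem}

\begin{proof}
A list of $L+1$ words has affine dimension at most $L$. So (i) follows from
Lemma~\ref{lem:frs} and Theorem~\ref{thm:lists}(ii). Likewise (ii) follows from
Lemma~\ref{lem:frs}, \eqref{eq:tau} with $\eps=\gamma/2$, and
Theorem~\ref{thm:lists}(i).

For (iii), we bound the dimension of the list by a known count
(cf.~\cite[Lemma~3.3]{Jer26}). Put $a=R_1+\gamma$, $\tau=R_1+\gamma/2$ and
$D=\lceil2\ell/\gamma\rceil$. Since $1+2R_1/\gamma<2/\gamma$, \eqref{eq:tau}
gives $D\le s$ and $\tau_D\le\tau$. Let $A$ be a candidate list in which every
word has $\dis(c,\cE)\le\rho n$. Suppose that $A$ contains $D+1$ affinely
independent words. Let $F$ be their difference set, and let $m_i$ of them have
their $i$th symbol in $\cE_i$. These $m_i$ words fall into at most $\ell$
classes according to that symbol. Subtracting one word of each class from the
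others in its class gives at least $m_i-\ell$ independent elements of $F[i]$.
By Lemma~\ref{lem:frs},
\[
 a(D+1)n-\ell n\le\sum_i\rk F[i]\le\tau nD .
\]
This forces $\gamma D/2<\ell$, a contradiction. So $A$ has affine dimension
less than $D$ and satisfies $\Rk(\tau)$. Theorem~\ref{thm:lists}(i) gives
$|A|\le\Lrec$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[FQRS converses]\label{thm:fqrs-lower}
Assume $R_1n\in\N$. If $L\ge1$ and $L+1\le q^{sRn}$, then $Q$ is not
$(\rho_L,L)$-QLD. If \eqref{eq:n} holds and $\ell\le q$, then $Q$ is not
$(\rho,\ell,\ell^b-1)$-QLR.
\end{theorem}

\begin{proof}
A nonzero polynomial of degree less than $(1-R_1)sn$ has fewer than
$(1-R_1)sn$ roots. So every set of at least $(1-R_1)n$ registers is separating.
The number $Rn=2R_1n-n$ is an integer, so $L+1\le q^{sRn}$ gives $h\le Rn$,
that is, $R_1n-h\ge(1-R_1)n$. Apply Lemmas~\ref{lem:qld-lower}
and~\ref{lem:qlr-lower}.
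\end{proof}

\section{Random CSS codes}\label{sec:random}

Let $Q$ be the balanced random CSS code.

\subsection{Achievability: a union bound}

The one-sector estimate below is the usual first-moment bound for local
profiles~\cite{LMS25}. The field can be small because a span of dimension at
most $d$ is specified by naming $d$ differences.

\begin{lemma}\label{lem:random}
Let $B\ge2$ be an integer, let $\eps>0$, and let $q\ge B^{8/\eps}$. With
probability at least $1-2q^{2B^2-\eps n/4}$, every set of at most $B$ words in
a coset of $\cN$ satisfies $\Rk(R_1+\eps)$.
\end{lemma}

\begin{proof}
\emph{One sector.} A \emph{profile} $(V;K_i)$ is a space $V$ with subspaces
$K_1,\dots,K_n$. Its \emph{excess} is $e=\sum_i\dim K_i-R_1n\dim V$. A code
$C\le\F_q^n$ \emph{realizes} the profile if some injective linear map
$V\to C$ sends each $K_i$ into $C[i]$. Let $d=\dim V$. There are
$q^{nd-\sum_i\dim K_i}$ linear maps $V\to\F_q^n$ whose $i$th coordinate vanishes
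on $K_i$ for every $i$. If $C$ is uniform of dimension $R_1n$, it contains the
image of a given injective one with probability
\[
 \prod_{j=0}^{d-1}\frac{q^{R_1n}-q^j}{q^n-q^j}\le q^{-(1-R_1)nd}.
\]
So each of $C_1$ and $C_2$ realizes a fixed profile with probability at most
$q^{-e}$.

\emph{Both sectors.} Suppose that the conclusion fails, and put $m=B^2$. Then
there is a set $F\subseteq\cN$, with $0\in F$, $|F|\le m$ and rank
$1\le d\le m$, such that $\sum_i\rk F[i]>(R_1+\eps)nd$. Choose an isomorphism
$\psi=(\psi_X,\psi_Z):\F_q^d\to\spn F$, and put
\[
 K_i=\psi^{-1}(\spn F[i]),\qquad P=\ker\psi_X .
\]
Then $C_1$ realizes $(\F_q^d/P;(K_i+P)/P)$ through $\psi_X$, and $C_2$ realizes
$(P;K_i\cap P)$ through $\psi_Z$. By rank--nullity, the two excesses add up to
the excess of $(\F_q^d;K_i)$, which is more than $\eps nd$. One of them is
therefore more than $\eps nd/2$, and the tuple $(P,K_1,\dots,K_n)$ determines
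which. So a given tuple arises with probability at most $q^{-\eps nd/2}$. This
does not require $C_1$ and $C_2$ to be independent.

\emph{Counting tuples.} List $\psi^{-1}(F)$ as $m$ vectors of $\F_q^d$, allowing
repetitions. There are at most $q^{md}$ such lists, and at most
$q^{d^2}\le q^{md}$ choices of $P$. Each $K_i$ is spanned by $d$ of the listed
vectors, again allowing repetitions. This leaves at most
$m^{nd}\le q^{\eps nd/4}$ choices for $(K_1,\dots,K_n)$. The failure probability
is thus at most $\sum_{d\ge1}\xi^d$, where $\xi=q^{2m-\eps n/4}$. This is at most
$2\xi$ if $\xi\le1/2$, and otherwise the claim is vacuous.
\end{proof}

\begin{theorem}[Random CSS achievability]\label{thm:random-upper}
Each of the following holds with probability $1-q^{-\Omega(n)}$.
\begin{enumerate}
\item[(i)] If $L\ge1$ and $\eps>0$ are fixed and $q\ge(L+1)^{8/\eps}$, then $Q$
is average-radius $(\delta,L)$-QLD for every
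$\delta<\frac{L}{L+1}(1-R_1-\eps)$.
\item[(ii)] If $q\ge(\Lrec+1)^{16/\gamma}$, then $Q$ is average-radius
$(\rho,\ell,\Lrec)$-QLR.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), use Lemma~\ref{lem:random} with $B=L+1$, and then
Theorem~\ref{thm:lists}(ii). For (ii), use it with $B=\Lrec+1$ and
$\eps=\gamma/2$, and then Theorem~\ref{thm:lists}(i).
\end{proof}

\begin{remark}
The proof also applies to a single random linear code, with $P=0$ and with any
fixed rate $R_{\rm c}\in(0,1-\gamma)$ in place of $R_1$. It gives list size
$(\ell/(R_{\rm c}+\gamma))^{2+2R_{\rm c}/\gamma}$ at radius
$1-R_{\rm c}-\gamma$, with high probability, once $q\ge\ell^{\kappa/\gamma^2}$
for an absolute constant $\kappa$. The third open question of~\cite{BCDZ26a}
asks for such a reduction of the alphabet. We do not reach the size
$\ell^{O(1/\gamma)}$ mentioned there.
\end{remark}

\subsection{Lower bounds}

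\begin{theorem}[Random CSS converses]\label{thm:random-lower}
If $L\ge1$ and $L+1\le q^{Rn}$, then no code in the ensemble is
$(\rho_L,L)$-QLD. If \eqref{eq:n} holds and $\ell\le q$, then with probability
at least $1-bq^{b-Rn}$ the code $Q$ is not $(\rho,\ell,\ell^b-1)$-QLR.
\end{theorem}

\begin{proof}
The code $W$ has an information set of size $(1-R_1)n$, and every superset of it
is separating. As before $R_1n-h\ge(1-R_1)n$, so Lemma~\ref{lem:qld-lower}
applies.

For the second claim, $t=R_1n-b$. Fewer than $q^{n-t}$ nonzero vectors vanish on
a fixed set of $t$ coordinates, and each lies in $W$ with probability at most
$q^{-R_1n}$. So that set fails to be separating with probability at most
$q^{b-Rn}$. Take a union bound over the $b$ sets of Lemma~\ref{lem:qlr-lower}.
\end{proof}

\section{Matching list-size scales}\label{sec:match}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $n$, condition \eqref{eq:n} holds, and $L+1\le q^{sRn}$ for each fixed
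$L$. In part (a), the hypotheses also give $\ell\le q$. So (a) follows from the
QLR statements of Theorems~\ref{thm:fqrs-upper}, \ref{thm:fqrs-lower},
\ref{thm:random-upper} and~\ref{thm:random-lower}. Part (c) follows from their
QLD statements, together with \eqref{eq:tau} and the bound
$h\le\lceil\log_2(L+1)\rceil$.

For the upper bound in (b), apply (c) with $L=\Ldec$ and $\eps=\gamma/2$. Since
$(1-R_1)/L\le\gamma/2$,
\[
 \rho_L^\star\ge\frac{L}{L+1}\Big(1-R_1-\frac\gamma2\Big)
 >1-R_1-\frac\gamma2-\frac{1-R_1}{L}\ge\rho .
\]
For the lower bound, let $L=\lceil(1-R_1)/\gamma\rceil-2$. We must show that
$L^\star_{\rm QLD}>L$. This is clear if $L=0$, as the zero error has weight
zero. Otherwise $L+1<(1-R_1)/\gamma$ gives $\frac{L}{L+1}(1-R_1)<\rho$. Hence
$\rho_L\le\rho$ for large $n$, and by Theorem~\ref{thm:fqrs-lower}
or~\ref{thm:random-lower} the code is not $(\rho,L)$-QLD.
\end{proof}

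\section*{AI Disclosure}
This paper was written by Claude, an AI model. It has not been refereed or
formally verified.

\end{document}
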